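# Generating piecewise smooth distributions with finite memory, and what a stack adds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator reads unbiased random bits and writes the successive digits of a random vector. We determine, in every dimension, which piecewise smooth laws can be generated exactly with finitely many states. Piecewise smooth means a finite sum of measures with $C^\infty$ densities on semialgebraic manifolds, so atoms and singular parts are allowed. The laws in question are the finite mixtures, with rational weights, of Dirichlet laws with integer parameters on simplices with rational vertices. Those having a density can be generated within an additive constant of the lower bound of Devroye and Gravel on the expected number of bits. The question goes back to Knuth and Yao and had been settled for smooth densities on an interval.

We also study generators with one stack. Wherever their output has a smooth density, that density is locally a polynomial with algebraic coefficients. For strictly positive smooth densities on a closed cube, this condition is also sufficient. For densities with zeros, the classification with a stack remains open, but we give a rational polynomial density in the plane for which a stack suffices and finite memory does not.

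## List of symbols

1. $Q_k=[0,1)^k$ and $S_a(x)=(x+a)/2$.
2. For a word $w=b_1\cdots b_n$ over $\{0,1\}^k$, $S_w=S_{b_1}\circ\cdots\circ S_{b_n}$. Thus $S_wQ_k$ is a dyadic cube of side $2^{-n}$.
3. $Z_w$ is the *zoom* on that cube: $Z_w\nu(B)=\nu(S_wB)$ for a measure and $B\subseteq Q_k$, and $Z_wg=g\circ S_w$ for a function.
4. A simplex, affine subspace or affine map is *rational* if its vertices, equations or coefficients are rational.
5. A point of $\mathbb R^k$ is *generic* if it lies on no rational hyperplane. The only point of $\mathbb R^0$ is generic.
6. $\mathcal H^m$ is $m$-dimensional Hausdorff measure.
7. $p[z_1,\dots,z_D]$ is the polar form of a polynomial $p$ of degree at most $D$.
8. `RandomBit` returns an unbiased bit, independently of the past. $T_\epsilon$ is the number of calls made to reach accuracy $\epsilon$.

## 1 Introduction

Devroye and Gravel [3] ask how many random bits it takes to produce a vector that is, almost surely, within $\ell_p$-distance $\epsilon$ of a target $X\in\mathbb R^d$. Suppose $X$ has density $f$ and its integer part has finite entropy. They prove that
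$$\mathbf E(T_\epsilon)\ge H(f)+d\log_2(1/\epsilon)-\log_2V_{d,p},\tag{1}$$
where $H(f)$ is the differential entropy and $V_{d,p}$ is the volume of the unit ball. Their general algorithms approach (1) with oracles and arithmetic of unbounded precision. Their closing questions concern probabilistic automata, singular laws and mixed laws. These questions lead us to ask which targets can be reached, at every accuracy, with a fixed amount of memory.

**Definition 1 (generators).** A *finite-state generator* is a machine with finitely many states whose only input is `RandomBit`. Almost surely it writes an infinite sequence $a_1,a_2,\dots$ from a finite set of *digits* in $\mathbb Q^d$. It generates the law of
$$X=\sum_{n\ge1}a_n2^{-n}.$$
It is *binary* if its digits are in $\{0,1\}^d$. A *pushdown generator* has, in addition, one stack over a finite alphabet. We call a law finite-state or pushdown if it has a generator of that kind.

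A generator stopped after $\log_2(1/\epsilon)+O(1)$ digits is a sampling algorithm of accuracy $\epsilon$ in the sense of [3].

Knuth and Yao [9] introduced binary finite-state generators for $d=1$. They showed that an analytic distribution function obtained in this way is a polynomial with rational coefficients, and they asked which polynomials occur. Vatan [13] and Kindler and Romik [8] found the answer: the density must have no irrational zero in $[0,1]$. Kindler and Romik also replaced analytic by $C^\infty$. In higher dimensions, supports and zero sets can be curved, and the zeros alone no longer decide the question.

**Definition 2 (piecewise smooth law).** A law on $\mathbb R^d$ is *piecewise smooth* if it is a finite sum of measures $f\,d\mathcal H^m|_M$, where $M$ is a semialgebraic $C^\infty$ submanifold of some dimension $m\in\{0,\dots,d\}$ and $f\ge0$ is $C^\infty$ on $M$.

Take a rational simplex with barycentric coordinates $\lambda_0,\dots,\lambda_m$, and positive integers $n_0,\dots,n_m$. We call the law on this simplex with density proportional to $\prod_i\lambda_i^{n_i-1}$ a *rational Dirichlet law*. For $m=0$ it is an atom. Our main result is the following.

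**Theorem 1.** *For a piecewise smooth law $\mu$ on $\mathbb R^d$, the following are equivalent.*

*(a) $\mu$ is finite-state.*

*(b) $\mu$ is a finite mixture, with rational weights, of rational Dirichlet laws.*

*(c) $\mu$ is the law of $\Phi(U_1,\dots,U_N)$, where the $U_i$ are independent and uniform on $[0,1]$, and $\Phi$ is rational affine on each cell of a finite arrangement of rational hyperplanes.*

*When these hold, some finite-state generator has $\mathbf E(T_\epsilon)\le\bar m\log_2(1/\epsilon)+O(1)$ as $\epsilon\to0$, where $\bar m$ is the mean dimension of the simplex in (b). If moreover $\mu(Q_d)=1$, then $\mu$ also has a binary finite-state generator.*

Thus, for piecewise smooth laws, finite memory is exactly as strong as loop-free programs that add, compare and rationally scale uniform variates. When $\mu$ has a density, $\bar m=d$ and the cost matches (1) up to a constant that depends on $\mu$. The theorem excludes the uniform laws on a disc, on a circle, and on a triangle with an irrational vertex.

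**Theorem 2.**

*(i) If a pushdown law has a $C^\infty$ density on a connected open set $\Omega\subseteq\mathbb R^d$, then this density is, on $\Omega$, a polynomial with algebraic coefficients.*

*(ii) Every finite mixture of rational Dirichlet laws with algebraic weights is pushdown.*

*(iii) A strictly positive $C^\infty$ density on $[0,1]^d$ is pushdown if and only if it is a polynomial with algebraic coefficients.*

So a stack does not suffice for a truncated normal law. Nor does it suffice for the truncated exponential law, although the binary digits of that law are independent [3].

Yao [14] took up the question of Knuth and Yao for context-free grammars, which correspond to machines with a stack. We know of no classification in that model, but we claim no novelty for theorem 2(i) in the special case of analytic densities on the line. Mossel and Peres [11] compare finite and pushdown automata for the simulation of one coin by another. Draper and Saad [4] prove memory lower bounds for discrete sampling. Block Gorman et al. [1] prove a related rigidity theorem for functions whose graphs are recognized by automata.

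Section 2 treats finite-state generators and section 3 treats pushdown generators. Each begins with a short outline.

## 2 Finite-state variate generation

Section 2.1 constructs the generators. Section 2.2 attaches a finitely generated cone to any generator. Section 2.3 shows that an algebraic set with finitely many zooms at a point contains a rational subspace through that point. The main step is section 2.4, which turns a cone of polynomials into a Dirichlet mixture. Section 2.5 completes the proof of theorem 1.

### 2.1 Order statistics and the upper bound

Finite-state laws and pushdown laws are closed under rational affine maps $\psi$: replace each digit $a$ by $\psi(a)$. They are closed under finite rational mixtures too, because rejection samples a rational probability vector with finitely many states and finite expected cost.

Consider a rational Dirichlet law with vertices $v_0,\dots,v_m$ and parameters $n_0,\dots,n_m$. Let $U_{(1)}\le\dots\le U_{(r)}$ be the order statistics of $r=\sum n_i-1$ uniform variates. Call the ranks $r_i=n_0+\dots+n_i$, $0\le i<m$, *marked*. The classical representation by spacings is
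$$X=v_m+\sum_{i<m}(v_i-v_{i+1})U_{(r_i)}.\tag{2}$$
Order statistics can be produced digit by digit, as in the one-dimensional theory [8, 9].

> **Procedure 1.** A rational Dirichlet variate
>
> 1. Put the ranks $1,\dots,r$ in one block.
> 2. For each block that is not an unmarked singleton, call `RandomBit` once per rank. Assign the zeros to the lowest ranks and the ones to the others. Split the block accordingly.
> 3. Write $v_m+\sum_{i<m}(v_i-v_{i+1})\beta_i$, where $\beta_i$ is the bit assigned to rank $r_i$. Go to step 2.

**Lemma 1.** *In theorem 1, (b) implies (c) and (c) implies (a). Moreover, (b) implies the stated bound on $\mathbf E(T_\epsilon)$.*

*Proof of lemma 1.* After $n$ rounds, the blocks represent the groups of order statistics that share their first $n$ digits. Given those digits, the next digits of the underlying uniforms are independent and unbiased. Hence procedure 1 generates (2), and it has finitely many states.

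A round costs at most $r$ bits, and exactly $m$ once all blocks are singletons. The probability that this has not happened after $n$ rounds is at most $\binom r22^{-n}$. So $n$ digits cost at most $mn+r^3$ bits on average. Averaging over the mixture gives the bound.

Formula (2), with one more uniform to select the component, shows that (b) implies (c). Under (c), dissect the cells of the arrangement in $[0,1]^N$ into rational simplices. These have rational volumes, and the uniform law on each is a rational Dirichlet law. The two closure properties give (a). ∎

### 2.2 Stable cones

Let $R$ be the largest $\ell_\infty$-norm of a digit. The tail $X_n=\sum_{i>n}a_i2^{n-i}$ satisfies $\|X_n\|_\infty\le R$.

**Lemma 2.** *For a rational $c$ and a coordinate $j$, there is a finite automaton that reads the digits and, whenever $X^{(j)}\ne c$, eventually announces the sign of $X^{(j)}-c$. It announces nothing if $X^{(j)}=c$. A finite-state law gives rational mass to each box $\prod_j[c_j,c_j')$ with rational corners.*

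*Proof of lemma 2.* Put $\rho_0=-c$ and $\rho_n=2\rho_{n-1}+a_n^{(j)}$. Then $2^n(X^{(j)}-c)=\rho_n+X_n^{(j)}$. Thus $\rho_n$ leaves $[-R,R]$ if and only if $X^{(j)}\ne c$, and it then has the required sign. The $\rho_n$ have a common denominator, so they take finitely many values in $[-R,R]$.

Consequently $\mathbf P\{X^{(j)}<c_j\text{ for all }j\}$ is a hitting probability in a finite Markov chain with rational transitions, and it is rational. Inclusion–exclusion gives the boxes. ∎

A *stable cone* of measures or functions on the $k$-dimensional cube is a finitely generated convex cone that is mapped into itself by every $Z_b$, $b\in\{0,1\}^k$. Such cones go back to Heller's work on functions of Markov chains [7].

We use the Minkowski–Weyl theorem: in finite dimension, a cone is finitely generated if and only if it is defined by finitely many linear inequalities. In particular, finite generation is preserved by linear maps and by intersection with a linear subspace.

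**Lemma 3.** *Let $\mu$ be finite-state and let $\psi:\mathbb R^k\to\mathbb R^d$ be injective, rational and affine. The measure $B\mapsto\mu(\psi B)$ on $Q_k$ lies in a stable cone of finite nonnegative measures. If $\mu(Q_d)=1$, then $\mu$ has a binary finite-state generator.*

*Proof of lemma 3.* Let $\mu_i$ be the law generated from a reachable state $i$. Let $M_a(i,j)$ be the probability that, from $i$, the next digit is $a$ and the state just after it is $j$. These probabilities are rational, and
$$\mu_i(B)=\sum_{a,j}M_a(i,j)\,\mu_j(2B-a).$$
Write $\psi(u)=Lu+t_0$. Choose a lattice $\Gamma=N^{-1}\mathbb Z^d$ containing $t_0$, the digits and the columns of $L$. For $t\in\Gamma$ and $B\subseteq Q_k$, put $\nu_{i,t}(B)=\mu_i(LB+t)$. Only finitely many of these measures are nonzero, since the supports are bounded. Also
$$Z_b\nu_{i,t}=\sum_{a,j}M_a(i,j)\,\nu_{j,\,Lb+2t-a}.\tag{3}$$
So they generate the required cone.

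For the last assertion, take $\psi$ to be the identity and use the nonzero $\nu_{i,t}$ as states. For each term $M\nu'$ in the expansion (3) of $Z_b\nu$, move from $\nu$ to $\nu'$ and write $b$ with probability $M\nu'(Q_d)/\nu(Q_d)$. These probabilities sum to one, and they are rational by lemma 2. Started from $\mu$, the chain writes the prefix $w$ with probability $\mu(S_wQ_d)$. Hence it generates $\mu$. ∎

Let $\mathcal F_k$ be the set of real polynomials that lie in some stable cone of polynomials nonnegative on $[0,1]^k$. We put $\mathcal F_0=[0,\infty)$. Intersecting a cone with the polynomials of degree at most $D$ gives the following fact.

$(\ast)$ *Suppose a polynomial of degree at most $D$ lies in a stable cone of nonnegative functions on the cube, taken modulo null sets. Then it lies in a stable cone of nonnegative polynomials of degree at most $D$.*

Let $\sigma$ be a rational $m$-simplex. A polynomial $p$ is *admissible on $\sigma$* if $p\circ\psi\in\mathcal F_m$ for every rational affine bijection $\psi:\mathbb R^m\to\operatorname{aff}\sigma$ with $\psi([0,1]^m)\subseteq\sigma$.

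**Lemma 4.** *For $r\ge1$, every $p\in\mathcal F_r$ is admissible on $\Delta_r=\{y\in\mathbb R^r:y\ge0,\ \sum y_i=1\}$.*

*Proof of lemma 4.* For $r=1$ this says that $p(1)\ge0$. For $r\ge2$, a map $\psi(u)=Lu+t_0$ as above sends $(0,1)^{r-1}$ into $Q_r$.

Let the polynomials $q_i$ generate a stable cone of nonnegative polynomials containing $p$, with $Z_aq_i=\sum_jM_a(i,j)q_j$ and $M_a\ge0$. The functions $\bar q_i=q_i\mathbf 1_{Q_r}$ satisfy, everywhere on $\mathbb R^r$,
$$\bar q_i(x)=\sum_{a,j}M_a(i,j)\,\bar q_j(2x-a).$$
Choose a lattice $\Gamma$ as in lemma 3. The functions $u\mapsto\bar q_i(Lu+t)$ on $(0,1)^{r-1}$, $t\in\Gamma$, satisfy (3), and finitely many are nonzero. They generate a stable cone containing $p\circ\psi$. Apply $(\ast)$. ∎

The next lemma is the multivariate form of a known fact [8, 10].

**Lemma 5.** *Suppose the zooms of $f$ span a finite-dimensional space modulo null sets. Then $f$ is a polynomial on each connected open $\Omega\subseteq(0,1)^k$ on which it is $C^\infty$.*

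*Proof of lemma 5.* Let $g$ be the zoom of $f$ on a dyadic cube whose closure is in $\Omega$. The zooms of $g$ span a finite-dimensional space $V$ of smooth functions on $[0,1]^k$.

The functional $\ell_\alpha(h)=\partial^\alpha h(0)$ satisfies $\ell_\alpha\circ Z_0=2^{-|\alpha|}\ell_\alpha$. Since $Z_0$ has finitely many eigenvalues on $V$, $\ell_\alpha$ vanishes on $V$ for all large $|\alpha|$. Taking $h=Z_wg$ shows that $\partial^\alpha g$ vanishes at all dyadic points. So $g$ is a polynomial.

The polynomials on two touching cubes have the same Taylor series at a common point. They therefore agree, and connectedness finishes the proof. ∎

### 2.3 Zooming on algebraic sets

For $v\in Q_k$, let $w_n(v)$ be the word of length $n$ whose dyadic cube contains $v$.

**Lemma 6.** *Let $W\subseteq\mathbb R^k$ be a real algebraic set and $v\in W\cap Q_k$. Suppose the sets $S_{w_n(v)}^{-1}W$, $n\ge0$, take finitely many values. Then $v\in A\subseteq W$ for some rational affine subspace $A$. In particular, $W=\mathbb R^k$ if $v$ is generic.*

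*Proof of lemma 6.* Write $w_n=w_n(v)$. Some value recurs at times $n_0<n_1<\cdots$. For $i\ge1$, the map $S_{w_{n_i}}S_{w_{n_0}}^{-1}$ is a contracting homothety that preserves $W$. Its center $c_i$ is rational and lies in the closure of $S_{w_{n_i}}Q_k$. Hence $c_i\to v$.

An algebraic set containing infinitely many points of a line contains the line. By iteration, $W$ is therefore mapped into itself by every homothety centered at $c_i$. The homothety of ratio $t$ at $c_i$, followed by that of ratio $1/t$ at $c_j$, is the translation by $(1-1/t)(c_j-c_i)$. Thus $W$ is invariant under all translations parallel to the affine hull $A$ of the $c_i$. This hull is rational and closed, so it contains $v$. Since $v\in W$, we get $A\subseteq W$. ∎

**Lemma 7.** *A nonzero $g\in\mathcal F_k$ is strictly positive at each generic point of $(0,1)^k$.*

*Proof of lemma 7.* The case $k=0$ is trivial. Otherwise suppose $g(v)=0$ with $v$ generic, and let $\mathcal K\ni g$ be a stable cone of nonnegative polynomials. Let $b_1,b_2,\dots$ be the binary digits of $v$, and put $v_n=S_{w_n(v)}^{-1}v$. Let $E_n$ be the span of $\{q\in\mathcal K:q(v_n)=0\}$.

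By nonnegativity, $E_n$ is spanned by a subset of the generators of $\mathcal K$. So it takes finitely many values. We have $E_0\ne0$ and $Z_{b_{n+1}}E_n\subseteq E_{n+1}$, and zooms are injective on polynomials. Hence, from some index $n_0$ on, $Z_{b_{n+1}}E_n=E_{n+1}\ne0$.

The common zero set of $E_{n_0}$ in $\mathbb R^k$ now satisfies the hypothesis of lemma 6 at the generic point $v_{n_0}$. It is therefore all of $\mathbb R^k$, which contradicts $E_{n_0}\neq0$. ∎

### 2.4 From stable cones to Dirichlet mixtures

A polynomial $p$ of degree at most $D$ has a unique *polar form* $p[z_1,\dots,z_D]$. It is symmetric, affine in each argument, and equal to $p(z)$ when all arguments equal $z$; see Ramshaw [12].

Call $p$ *$D$-positive* on a simplex $\tau$ if its polar form is nonnegative on $\tau^D$. It suffices to check this at vertices. With vertices $v_i$ and barycentric coordinates $\lambda_i$,
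$$p=\sum_{i_1,\dots,i_D}p[v_{i_1},\dots,v_{i_D}]\,\lambda_{i_1}\cdots\lambda_{i_D}.\tag{4}$$
So a $D$-positive polynomial is a nonnegative combination of Dirichlet densities on $\tau$.

The property passes to smaller simplices. Finitely many finite covers by rational simplices can thus be replaced by one common dissection: cut along all facet hyperplanes and triangulate the pieces.

**Theorem 3.** *Let $p$ have degree at most $D$ and be admissible on a rational $m$-simplex $\sigma$. Then $\sigma$ is a finite union of rational $m$-simplices on each of which $p$ is $D$-positive.*

*Proof of theorem 3.* We use induction on $m$, for all $D$ at once. The case $m=0$ is immediate. Let $m\ge1$. By compactness, it suffices to cover a neighborhood in $\sigma$ of each $v\in\sigma$ by finitely many such simplices contained in $\sigma$.

*Step 1: coordinates.* Let $A$ be the smallest rational affine subspace containing $v$. Put $e=\dim A$ and $r=m-e$. Every facet hyperplane of $\sigma$ through $v$ contains $A$. Near $v$, the simplex is therefore the product of $A$ and a rational polyhedral cone of dimension $r$.

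Split that cone into finitely many rational simplicial cones and treat each separately. After a rational affine change of coordinates, we have the following situation. The coordinates are $(u,y)\in\mathbb R^e\times\mathbb R^r$, the unit cube is contained in $\sigma$, and $v=(u^*,0)$ with $u^*\in(0,1)^e$. The point $u^*$ is generic, by minimality of $A$. We must cover a neighborhood of $v$ in the cube.

By admissibility and $(\ast)$, $p$ lies in a stable cone $\mathcal K$ of nonnegative polynomials of degree at most $D$. If $r=0$, lemma 7 gives $p\equiv0$ or $p(v)>0$, and any small rational simplex around $v$ will do. Assume from now on that $r\ge1$.

*Step 2: leading coefficients.* The cone $\mathcal K'=\{q(0,\cdot):q\in\mathcal K\}$ is stable, so $\mathcal K'\subseteq\mathcal F_r$. Among polynomials in $y$ of degree at most $D$, it is defined by finitely many linear inequalities $\phi\ge0$. Fix one such $\phi$. For $q\in\mathcal K$, define polynomials $G_jq$ by
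$$\phi\big(y\mapsto q(u,sy)\big)=\sum_{j=0}^Ds^j\,(G_jq)(u).\tag{5}$$
Put $g_j=G_jp$. Its degree is at most $D-j$. We claim that
$$\text{the first }g_j\text{ that is not identically zero, if there is one, has }g_j(u^*)>0.\tag{6}$$

Let $j$ be this index, and consider the finitely generated cone
$$\mathcal L=\{G_jq:\ q\in\mathcal K,\ G_0q=\dots=G_{j-1}q=0\}.$$
It contains $g_j$. It is stable because $G_iZ_{(b,0)}=2^{-i}Z_bG_i$ for $b\in\{0,1\}^e$.

Now fix a dyadic point $u\in Q_e$. For all large $n$, the polynomial $y\mapsto q(u,2^{-n}y)$ is obtained by zooming $q$ and setting the first $e$ variables to zero. So it belongs to $\mathcal K'$, and (5) is nonnegative at $s=2^{-n}$. Divide by $s^j$ and let $n\to\infty$. Every member of $\mathcal L$ is then seen to be nonnegative at dyadic points, and hence on $[0,1]^e$. Thus $g_j\in\mathcal F_e$, and lemma 7 proves (6).

*Step 3: partial polar forms lie in $\mathcal K'$.* Choose a small rational simplex in $(0,1)^e$, with vertices $u_0,\dots,u_e$, that has $u^*$ in its interior. Let $s\in(0,1)$ be rational. For $0\le k\le D$ and indices $i_1,\dots,i_{D-k}$, put
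$$h(y)=p\big[(u_{i_1},0),\dots,(u_{i_{D-k}},0),\underbrace{(u_0,sy),\dots,(u_0,sy)}_{k}\big].\tag{7}$$
This is a polynomial of degree at most $k$, and
$$\phi(h)=\sum_{j=0}^k s^j\,\frac{\binom kj}{\binom Dj}\,g_j\big[u_{i_1},\dots,u_{i_{D-k}},\underbrace{u_0,\dots,u_0}_{k-j}\big].\tag{8}$$

By linearity, it is enough to check (8) for a product $a(u)b(y)$, with $b$ homogeneous of degree $j$ and $\deg a\le D-j$. The polar form of this product is an average over the $\binom Dj$ ways of giving $j$ arguments to the multilinear polar form of $b$ and the others to the polar form of $a$. Only the $\binom kj$ choices among the last $k$ arguments contribute, which gives (8).

If $g_0,\dots,g_k$ all vanish identically, then $\phi(h)=0$. Otherwise, (6) shows that the lowest-order coefficient in (8) is positive once the $u_i$ are close enough to $u^*$. Then $\phi(h)>0$ for all small $s$. There are finitely many $\phi$ and finitely many choices in (7). We may therefore fix the $u_i$, and then $s$, so that every $h$ in (7) belongs to $\mathcal K'$.

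*Step 4: induction.* By lemma 4, every such $h$ is admissible on $\Delta_r$, which has dimension $r-1<m$. By the induction hypothesis, $\Delta_r$ has a dissection into rational simplices $\tau$ on which each $h$ is $k$-positive, with its own $k$. The polar form of $h$ is
$$h[y_1,\dots,y_k]=p\big[(u_{i_1},0),\dots,(u_{i_{D-k}},0),(u_0,sy_1),\dots,(u_0,sy_k)\big].$$
Hence $p$ is $D$-positive on the rational $m$-simplex whose vertices are the points $(u_i,0)$ and the points $(u_0,sy)$ with $y$ a vertex of $\tau$.

As $\tau$ varies, these simplices fill the convex hull of the $(u_i,0)$ and of $\{u_0\}\times s\Delta_r$. This hull is a simplex in the cube, and its facets through $v$ lie on the hyperplanes $y_i=0$. So it is a neighborhood of $v$ in the cube. ∎

### 2.5 The classification

We use the following standard facts of real algebraic geometry [2].

- Finitely many semialgebraic sets can be simultaneously partitioned into finitely many *cells*, that is, connected semialgebraic analytic submanifolds.
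- The Zariski closure $W_C$ of a cell $C$ is irreducible and has the dimension of $C$. A proper algebraic subset of an irreducible algebraic set has smaller dimension.
- A semialgebraic set of dimension less than $m$ is $\mathcal H^m$-null. A relatively closed one of dimension at most $m-2$ does not disconnect a connected open subset of $\mathbb R^m$.

*Proof of theorem 1.* By lemmas 1 and 3, it remains to show that (a) implies (b). After a rational affine map, the support of $\mu$ lies in $(0,1)^d$. Write $\mu=\sum_C\mu_C$, where the cells $C$ are disjoint and $\mu_C\ne0$ has a smooth density on $C$.

*Step 1: each $W_C$ is a rational affine subspace.* By lemma 3, the zooms of $\mu$ span a finite-dimensional space. Let $Z_u\mu$, $u\in I$, be a basis. Put $m=\dim C$, and let $\mathcal W$ be the finite family of sets $S_u^{-1}W_{C'}$ with $u\in I$ and $\dim C'\le m$.

We show that $S_w^{-1}W_C\in\mathcal W$ whenever $\mu_C(S_wQ_d)>0$. Suppose not, and let $B$ be $Q_d\cap S_w^{-1}W_C$ with all members of $\mathcal W$ removed. The removed part has dimension less than $m$, so $Z_w\mu(B)>0$. For $u\in I$, however, $S_uB$ misses the cells of dimension at most $m$ and is null for the others. So $Z_u\mu(B)=0$ for the whole basis, a contradiction.

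Lemma 6 therefore applies to $W_C$ at $\mu_C$-almost every point. There are countably many rational affine subspaces, so some rational $A\subseteq W_C$ has $\mu_C(A)>0$. Then $\dim A\ge m$, and $A=W_C$ by irreducibility.

Group the $\mu_C$ by their subspaces, writing $\mu=\sum_W\mu_W$. Then $\mu_W$ is the part of $\mu|_W$ that is absolutely continuous with respect to Lebesgue measure on $W$. If $\dim W=0$, it is a rational atom. Fix $W$ of dimension $m\ge1$.

Taking absolutely continuous parts is linear and positive, and it commutes with zooms. Lemma 3 thus gives the following.

$(\ast\ast)$ *In any rational affine coordinates on $W$, the density of $\mu_W$ on the unit cube lies in a stable cone of nonnegative functions.*

*Step 2: the density is polynomial on rational simplices.* Choose such coordinates with the support of $\mu_W$ in $(0,1)^m$. The density $f$ is smooth off the zero set of some nonzero polynomial $P$. By lemma 5, it is a polynomial on each of the finitely many components of $(0,1)^m\setminus\{P=0\}$.

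Let $\Sigma$ be the set of points of $(0,1)^m$ near which $f$ is not almost everywhere equal to one polynomial. These are the points adherent to two components with different polynomials. So $\Sigma$ is semialgebraic and relatively closed.

Take a basis $Z_uf$, $u\in I'$, for the span of the zooms of $f$, and put $P^*=\prod_{u\in I'}P\circ S_u$. Every zoom of $f$ is locally polynomial in the open cube off $\{P^*=0\}$. Therefore
$$(0,1)^m\cap S_w^{-1}\Sigma\subseteq\{P^*=0\}\quad\text{for all }w.\tag{9}$$

Partition $\Sigma$ into cells, and let $C$ be one of dimension $m-1$. Suppose $W_C$ is not a rational hyperplane. Then each rational hyperplane meets $C$ in an $\mathcal H^{m-1}$-null set, so $C$ contains a generic point $v$. This point is interior to all its dyadic cubes. By (9), each $S_{w_n(v)}^{-1}W_C$ is one of the finitely many irreducible components of $\{P^*=0\}$. Lemma 6 gives $W_C=\mathbb R^m$, which is absurd.

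Thus $\Sigma$ has dimension at most $m-2$ outside finitely many rational hyperplanes. It does not disconnect the open cells that these hyperplanes cut in the cube, so $f$ is a single polynomial on each of them. Dissect these cells into rational simplices.

*Step 3: the mixture.* By $(\ast\ast)$ and $(\ast)$, each of these polynomials is admissible on its simplex. Theorem 3 and (4) now give $\mu=\sum_i\pi_i\nu_i$, with finitely many rational Dirichlet laws $\nu_i$ and real weights $\pi_i\ge0$.

This identity is equivalent to the equations $\mu(B)=\sum_i\pi_i\nu_i(B)$ for all rational half-open boxes $B$. By lemma 2, they have rational coefficients. Their nonnegative solutions form a nonempty rational polyhedron, which contains a rational point. ∎

**Remark 1.** The criterion of [8, 13] is a special case. A rational Dirichlet density on an interval is positive at every irrational point of that interval, which rules out irrational zeros. Conversely, on a short interval ending at a rational zero $c$, write $p=|x-c|^jq$ with $q>0$ and apply (4) to $q$.

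## 3 Pushdown variate generation

With a stack, the zooms may span an infinite-dimensional space, so the method of section 2 is unavailable. We use arithmetic instead. Section 3.1 bounds the denominators and conjugates of the masses of dyadic cubes. Section 3.2 compares these bounds with the decay of finite differences. Section 3.3 constructs coins of any algebraic bias, and section 3.4 separates the two models by a rational polynomial.

### 3.1 The masses of dyadic cubes

**Lemma 8.** *For a pushdown law $\mu$ there are a number field $K\subset\mathbb R$, an integer $M\ge1$ and a constant $C$ with the following property. For each word $w$ over $\{0,1\}^d$ of length $n\ge1$, the number $M^{2n}\mu(S_w(0,1)^d)$ is an algebraic integer in $K$ whose conjugates all have modulus at most $C^n$.*

*Proof of lemma 8.* We build an auxiliary machine with one stack that writes finite words. It starts with $t=0$ and works in rounds, each beginning with a coin flip. On tails, it writes a uniform $b\in\{0,1\}^d$, runs the generator silently up to its next digit $a$, and sets $t\leftarrow2t+a-b$.

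After a word $w$ of length $n$ has been written, $S_w^{-1}X=t+X_n$. If $\|t\|_\infty>R+1$, then $X$ is outside the cube of $w$, and the machine loops forever. So only finitely many values of $t$ need to be stored.

On heads, the machine stops writing and keeps running the generator. It uses the automata of lemma 2 to test whether $t+X_n\in(0,1)^d$. If they confirm this, it empties its stack and halts. Otherwise it never halts. Thus
$$\mathbf P\{\text{halt with output }w\}=2^{-(d+1)n-1}\mu(S_w(0,1)^d).\tag{10}$$

By adding states and stack symbols, we may assume that each move replaces the top symbol by at most two symbols, and that letters are written only on moves that pop. For states $q,q'$ and a symbol $\gamma$, consider the probability that the machine, started in $q$ with stack $\gamma$, empties the stack in state $q'$ having written exactly $w$. Collect these probabilities in a vector $x(w)$. Conditioning on the first move gives the usual system [5, 6]
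$$x(w)=c(w)+Lx(w)+\sum_{w=uv}B(x(u),x(v)).\tag{11}$$
Here $L$ is linear, $B$ is bilinear, all coefficients are nonnegative rationals, and $c(w)=0$ for $|w|\ge2$. Induction on the length of a run shows that $x$ is the least nonnegative solution.

The equation for $w$ involves only $w$ and shorter words, so the least solution can be found word by word. For the empty word $\varnothing$, the vector $x(\varnothing)$ is the least nonnegative solution of a finite polynomial system over $\mathbb Q$. It is definable without parameters in the real field, and is therefore algebraic by Tarski's theorem.

For $w\ne\varnothing$, put
$$J=L+B(x(\varnothing),\cdot)+B(\cdot,x(\varnothing)),\qquad y(w)=c(w)+\sum_{\substack{w=uv\\u,v\ne\varnothing}}B(x(u),x(v)).$$
Then $x(w)=\sum_{i\ge0}J^iy(w)$. A finite entry of $\sum_iJ^i$ is algebraic, because it is the limit at $z=1$ of a rational function with algebraic coefficients, namely an entry of $(I-zJ)^{-1}$. An infinite entry can only multiply a zero coordinate of $y(w)$, because $x(w)$ is finite. Replace the infinite entries by zero. We obtain a fixed algebraic matrix $J^\sharp$ such that
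$$x(w)=J^\sharp y(w)\quad\text{for all }w\ne\varnothing.$$

Let $K$ be generated by the entries of $J^\sharp$. Let $M$ clear the denominators of $J^\sharp B$ and of the vectors $J^\sharp c(b)$ for letters $b$. Unfolding the recursion writes $x(w)$ as a sum over the at most $4^n$ bracketings of $w$. Each term uses $n$ of these vectors and $n-1$ applications of $J^\sharp B$. So $M^{2n-1}x(w)$ has integral entries, and their conjugates grow at most exponentially in $n$. Now use (10). ∎

### 3.2 Smooth densities

*Proof of theorem 2(i).* It suffices to prove the assertion on each closed rational cube in $\Omega$. After a rational affine map, we may take this cube to be $[0,1]^d$. Let $f$ be the density. Take $K,M,C$ from lemma 8 and put $\kappa=[K:\mathbb Q]$. Choose an integer $k\ge 1$ with
$$2^k>M^2C^{\kappa-1}.$$

Suppose that $\partial^\alpha f(x_0)\ne0$ for some $|\alpha|=k$ and some interior point $x_0$. Regard the masses of the dyadic cubes of side $2^{-n}$ as a function on a grid. Let $\delta_n$ be the finite difference of order $\alpha$ of this function at the cube containing $x_0$. Smoothness gives
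$$\delta_n=2^{-n(k+d)}\big(\partial^\alpha f(x_0)+o(1)\big).$$
For large $n$, $M^{2n}\delta_n$ is thus a nonzero algebraic integer in $K$. Its conjugates have modulus at most $2^kC^n$. Its norm has modulus at least one, so
$$|\delta_n|\ge M^{-2n}(2^kC^n)^{-(\kappa-1)}.$$
The two displays contradict the choice of $k$.

Hence all derivatives of order $k$ vanish, and $f$ is a polynomial. Its coefficients are the unique solution of a rational linear system whose right-hand sides are masses of dyadic cubes. So they lie in $K$. ∎

### 3.3 Coins with algebraic bias

**Lemma 9.** *For each algebraic $\theta\in[0,1]$, some machine with one stack and access to* `RandomBit` *halts almost surely and returns $1$ with probability $\theta$.*

*Proof of lemma 9.* We may assume that $\theta$ has degree $\kappa\ge2$. For a large integer $N$, take a rational $\rho$ with $|\theta-\rho|\le N^{-2}$, and put
$$\beta_\pm=\theta\pm N(\theta-\rho).$$
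Since $\theta=(\beta_++\beta_-)/2$, it suffices to simulate each of these two biases. Let $\beta$ be either one.

As $N\to\infty$, $\beta$ tends to $\theta$, while its other conjugates $\beta_2,\dots,\beta_\kappa$ tend to infinity in modulus. The polynomial $(x-\beta)\prod_{i\ge2}(1-x/\beta_i)$ is a real multiple of a rational polynomial. Multiply it by a factor tending to one to obtain a rational polynomial $F$. Then $F(x)\to x-\theta$ coefficientwise. For large $N$, the only root of $F$ in $[0,1]$ is $\beta$.

Put $\eta=1/(2\kappa)$, and define rational numbers $q_0,\dots,q_\kappa$ by
$$x-F(x)=(1-\eta)\rho+\eta\sum_{j=0}^\kappa q_j\binom\kappa jx^j(1-x)^{\kappa-j}.\tag{12}$$
Each $q_j$ tends to $\theta$. Fix $N$ so large that $\rho$ and all the $q_j$ lie in $(0,1)$, and run the following.

> **Procedure 2.** A coin of bias $\beta$
>
> 1. With probability $1-\eta$, return a Bernoulli$(\rho)$ bit.
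> 2. Otherwise call procedure 2 recursively $\kappa$ times. If $j$ of the calls return $1$, return a Bernoulli$(q_j)$ bit.

A pending call stores two integers bounded by $\kappa$, so one stack suffices. The calls form a branching process with mean offspring $1/2$, so the procedure halts almost surely. By (12), its success probability $x\in[0,1]$ satisfies $x=x-F(x)$. Hence $x=\beta$. ∎

*Proof of theorem 2(ii) and (iii).* For (ii), select the component with finitely many coins from lemma 9, and then run procedure 1.

Necessity in (iii) follows from (i). For sufficiency, let $p$ be strictly positive on the cube, with algebraic coefficients and degree $D$. By uniform continuity of its polar form, $p$ is $D$-positive on each simplex of a fine enough rational triangulation. By (4), it is a mixture of rational Dirichlet densities with algebraic weights. Apply (ii). ∎

### 3.4 A rational polynomial that needs a stack

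**Theorem 4.** *The density $\frac{30}{11}(x^4-x^2y+y^2)$ on $[0,1]^2$ vanishes only at the origin. It is pushdown, but it is not finite-state.*

*Proof of theorem 4.* Let $p=x^4-x^2y+y^2=(y-x^2/2)^2+3x^4/4$. The first assertion is clear.

Suppose the law is finite-state. By lemma 3 and $(\ast)$, $p$ is admissible on the triangle with vertices $(0,0),(1,0),(0,1)$. By theorem 3, this triangle is covered by finitely many triangles on which $p$ is $4$-positive. One of them contains $(0,0)$, a point $(a,0)$ with $a>0$, and a point $(b,c)$ with $c>0$. But
$$p[(0,0),(a,0),(a,0),(b,c)]=-a^2c/12<0,$$
a contradiction.

For the pushdown generator, note that $p(x/2,y/4)=p(x,y)/16$. The target is therefore the law of $(2^{-N}\xi,4^{-N}\zeta)$. Here $\mathbf P\{N=n\}=(1-2^{-7})2^{-7n}$ for $n\ge0$, and the pair $(\xi,\zeta)$ is independent of $N$, with density proportional to $p$ on
$$[0,1]^2\setminus\big([0,\tfrac12]\times[0,\tfrac14]\big).$$

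The polynomial $p$ is strictly positive on the closure of this region. Its tensor-product Bernstein coefficients are therefore positive on all small enough rational rectangles in the region. So $(\xi,\zeta)$ is a finite rational mixture of pairs of independent one-dimensional rational Dirichlet variates.

The machine first selects a component. Then, as long as a coin of bias $2^{-7}$ succeeds, it writes $(0,0)$ and pushes a token. Next it starts the generator of $\xi$ in the first coordinate, popping one token per digit and writing zeros in the second coordinate. When no token is left, it also starts the generator of $\zeta$. The two coordinates are delayed by $N$ and $2N$ digits, as required. ∎

## 4 Conclusion and further research

Theorem 1 settles the finite-state question for piecewise smooth laws in every dimension. Theorem 2 settles the pushdown question for strictly positive smooth densities on a cube. The following questions remain open here.

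1. Can a pushdown polynomial density on $[0,1]$ have an irrational zero? By theorem 2 and the argument of remark 1, these are the only smooth densities on $[0,1]$ left undecided. A test case is the density proportional to $(2x^2-1)^2$.
2. Which polynomial densities with zeros are pushdown when $d\ge2$? The polynomial of theorem 4 shows that a stack can do more than supply algebraic constants.
3. Is it decidable whether a given rational polynomial density in $d$ variables is finite-state?
4. Condition (b) of theorem 1 does not mention the base. Does (b) hold, with no smoothness assumption, for every law that is finite-state in both base $2$ and base $3$?
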